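# Adaptive Group Testing on Arbitrary Contact Networks: Approaching the Entropy Bound in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group testing finds the infected members of a population by testing pooled samples. The expected number of tests is at least the entropy $H(X)$ of the infected set, which can be greatly reduced when the disease spreads along a contact network. Efficient algorithms approaching this bound have been known only for special networks, and the inference problems that arise on general networks are NP-hard. We show that inference can be avoided. For every directed, weighted contact network on $n$ individuals, we give a polynomial-time, zero-error algorithm using $H(X)+O(\mu\log\log n+1)$ tests on average, where $\mu$ is the expected number of infections. The algorithm knows only the network. Its guarantee holds simultaneously for independent cascades of every duration and for SI, SIR and SEIR epidemics with arbitrary infectious periods and stopping times. The excess over $H(X)$ is $O(\mu+1)$ if infected individuals are exposed a bounded number of times on average. For the one-step model of Ahn, Chen and Özgür, on any graph, a simpler algorithm has excess at most $3.45(\mu+1)$. We also treat undetectable infections and testing in polylogarithmically many rounds.

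## I. Introduction

Dorfman [1] observed that one negative test on a pool of samples clears everyone in the pool. For independent infections, the resulting savings are well understood [2]. Every zero-error strategy needs at least $H(X)$ tests on average, and simple adaptive algorithms exceed this by only a constant number of tests per infected individual [3]–[5].

Contagion makes infections dependent. Ahn, Chen and Özgür [6] asked how much a tester gains by knowing the network that carries the disease. They proposed a model in which random seeds infect their neighbors for one time step, and analyzed it on the stochastic block model. Their community-aware algorithm matches the entropy up to a constant factor for disjoint cliques in a range of parameters. They left open the treatment of general graphs, and of epidemics that run for more than one step.

Two obstacles arise in this generality. The first is computational. The natural way to choose a test is to consult the posterior distribution of the outbreak, but even finding the most likely cascade consistent with pooled test results is NP-hard [7]. The second is that the distribution of the outbreak is seldom known. It depends on the time since the disease arrived, on infectious periods, and on changes in behavior.

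In this paper, we overcome both obstacles. Our main result (Theorem 1) is a polynomial-time algorithm which is given only the contact network, never errs, and satisfies

$$
H(X)\;\le\;\mathbb E[T]\;\le\;H(X)+O\Big(\mu\log\big(2+\min\{R,\log n\}\big)+1\Big) \tag{1}
$$

for every epidemic on that network, in the sense of Section III. Here $T$ is the number of tests, and $R$ measures the average number of exposures per infected individual. There is no assumption on degrees, symmetry, community structure or prevalence. For comparison, standard algorithms that ignore the network use about $\mu\log(n/\mu)$ tests.

We complement (1) with two results. For the one-step model on an arbitrary graph, the excess over $H(X)$ is at most $3.45(\mu+1)$ (Theorem 2). If only a subset $Y$ of the infected individuals tests positive, then $H(Y)+O(\mu\log(2+R)+\log^2 n)$ tests in $O(\log^4 n)$ rounds suffice to find it (Theorem 3).

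The proof of (1) has three parts. First, we show that a tester does not need the probability of an outbreak: an efficiently computable Chernoff bound on it is enough. Second, we construct such a bound by cutting transmission trees into pieces of logarithmic size. A cut costs $O(\log n)$ tests, or $O(1)$ per infection, and the sum over all pieces can be computed by color coding. Third, we deal with individuals who are exposed many times, for whom trees are a wasteful description. We remove them in advance by tracing the contacts of a small random sample.

**Related Works.** For independent infections with unequal probabilities, Doger and Ulukus [5] obtain $H(X)+3\mu+1$ tests, improving on [4]. Under correlations, algorithms have been designed for disjoint or overlapping communities [6], [8], and for models in which whole components of a random subgraph share one status [9], [10]. Li, Chai and Zhang [11] assume that only the contact graph is known. They give a non-adaptive guarantee of order $d\log(n/d)$ for $d$ infections.

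The closest general result is due to Nikpey, Sarkar and Saeedi Bidokhti [12], who build on [13]. For an arbitrary known prior with a concentrated number of infections, they use $O(H(X)+\mu)$ tests. Their algorithm maintains a posterior over all possible infected sets, and an epidemic typically has exponentially many of these. To our knowledge, no polynomial-time algorithm was known to approach the entropy on general networks, even for one step of spread.

Several of our tools come from other areas. Our searches use Gilbert–Moore codes [14]. Our multiplicative update is related to Winnow [15], online set cover [16] and the probability hypothesis density filter [17]. Cutting a tree into small components is familiar from Steiner tree approximation [18], and color coding is due to Alon, Yuster and Zwick [19].

**Notation.** The population is $V=[n]=\{1,\dots,n\}$, with $n\ge 4$. The infected set is $X\subseteq V$, and $\mu=\mathbb E|X|>0$. Logarithms and entropies are in base 2, and $\mathsf h_{\mathsf b}$ is the binary entropy function. We write $z^A=\prod_{v\in A}z_v$ and $a_+=\max\{a,0\}$, and $\mathbf 1$ is the all-ones vector. All constants in $O(\cdot)$ are absolute.

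**Paper Organization.** Section II collects preliminaries, Section III defines the model, and Section IV describes the algorithms. Section V proves the main theorem, and Section VI treats the one-step model. Section VII covers undetectable infections and few rounds, and Section VIII concludes. Deferred proofs appear in the Appendix.

## II. Background and Preliminary Results

### A. The Group Testing Problem

A test is a subset of $V$, and it is positive exactly when it meets $X$. An adaptive algorithm chooses its tests using earlier outcomes and private randomness independent of $X$. All our algorithms return the correct set on every input. We will use *binary splitting*, which finds an unknown number $d$ of infections with at most $d(\lceil\log n\rceil+1)+1$ tests [6, Lemma 1].

### B. Information-Theoretic Lower Bounds

Once the private randomness is fixed, the outcomes of a zero-error algorithm form a prefix code for $X$. Hence $\mathbb E[T]\ge H(X)$, even with unlimited computation and full knowledge of the distribution.

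An algorithm that is correct on every input also has $\mathbb E[T]\ge\mu$. Indeed, each infected individual must be the only infected member of some test, since otherwise curing that individual would change no outcome.

### C. Searching and Hashing

**Lemma 1.** *Given a list of $m$ individuals, let $J$ be the position of its first infected member, with $J=m+1$ if there is none. Given positive $r_1,\dots,r_{m+1}$ with sum at most $1$, one can find $J$ in polynomial time using at most $\log(1/r_J)+2$ tests.*

*Proof.* There is an efficiently constructible order-preserving prefix code with lengths at most $\lceil\log(1/r_j)\rceil+1$ [14]. Each branching in its tree asks whether $J\le j$ for some $j$. Testing the first $j$ individuals answers this question. ∎

Applying Lemma 1 repeatedly, with the exact conditional law of the next infected individual, gives $H(X)+2\mu+2$ tests for any known prior. The difficulty in (1) is that we neither know these conditional laws nor could compute them in general.

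**Lemma 2.** *There is a constant $\gamma\ge1$ with the following property. For each $k\le n$, one can construct in time $2^{O(k)}n^{O(1)}$ a list $\mathcal H_k$ of maps $[n]\to[k]$ such that every $k$-element set is mapped injectively by at least a $\gamma^{-k}$ fraction of the list.*

*Proof.* Take a prime $p\in(n,2p]$. Among the maps $v\mapsto((av+b)\bmod p)\bmod k^2$ with $a\ne0$, a given pair collides under at most a $k^{-2}$ fraction [20]. Thus at least half are injective on a given $k$-set. By [21], one can construct in time $2^{O(k)}$ a family of $2^{O(k)}$ maps from a $k^2$-element set to $[k]$ such that each $k$-subset is mapped injectively by one of them. Take all compositions. ∎

## III. Network Epidemic Model

### A. General Model

We add a source $0$ representing infection from outside, and write $V_0=V\cup\{0\}$. A *contact network* specifies, for each $u\in V_0$ and $v\in V$, a continuous nondecreasing function

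$$q_{uv}:[0,1]\to[0,1],\qquad q_{uv}(0)=0,$$

with $q_{vv}\equiv0$. We interpret $q_{uv}(\theta)$ as the probability that $u$ exposes $v$ if the total infectious activity of $u$ is $\theta$. An *epidemic* on the network is described as follows.

1. **Contacts.** The variables $\xi_{uv}$ are independent and uniform on $(0,1]$.
2. **Activities.** Each $u\in V_0$ has an activity $\Theta_u\in[0,1]$. The random vector $\Theta$ is arbitrary and may depend on $\xi$ in any way.
3. **Infection.** The edge $(u,v)$ is *live* if $\xi_{uv}\le q_{uv}(\Theta_u)$. The set $X$ consists of the individuals reachable from $0$ along live edges.

The tester knows the functions $q_{uv}$ and nothing about $\Theta$. We define

$$
\Gamma=\sum_{u\in X\cup\{0\}}\sum_{v\in V}q_{uv}(\Theta_u),\qquad R=\frac{\mathbb E[\Gamma]}{\mu},\qquad R(x)=\frac{\mathbb E[\Gamma\mid X=x]}{|x|},
$$

with the convention $R(\emptyset)=0$.

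### B. Special Cases

*Independent cascades* [22]. Each $v$ is a seed with probability $p_v$, and each newly infected $u$ infects $v$ in the next step with probability $p_{uv}$, all independently. The process is stopped after $t\le\infty$ steps. To represent it, take $q_{0v}(\theta)=\theta p_v$ and $q_{uv}(\theta)=\theta p_{uv}$. Set $\Theta_u=1$ for the source and for those infected before step $t$, and $\Theta_u=0$ otherwise.

We call the case $t=1$ the *one-step model*. It contains both the general graph model and the stochastic block infection model of [6].

In an independent cascade, $\Theta_u$ is independent of $(\xi_{uv})_{v}$, so $\mathbb E[\Gamma]$ is the expected number of live edges. Thus $R$ is the average number of exposures *received* by an infected individual. It can be bounded even when each seed infects many people.

*Continuous-time epidemics.* Suppose $u$ exposes $v$ at rate $\beta_{uv}I_u(s)$ at time $s$, where the infectivity $I_u$ of an individual is zero before its infection. For tests taken at time $t$, set

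$$
q_{uv}(\theta)=1-(1-\theta)^{\beta_{uv}},\qquad \Theta_u=1-\exp\Big(-\int_0^tI_u(s)\,ds\Big),
$$

with $q_{uv}\equiv0$ if $\beta_{uv}=0$. Then $X$ is the set of individuals infected by time $t$. Both $t$ and the infectivities may be random and may depend on the course of the outbreak. This covers SI, SIR and SEIR dynamics, superspreaders, and the isolation of cases.

### C. Practical Considerations

The model lets the dynamics decide how active each person is, but the relative intensities of that person's contacts must be known. Until Section VII, we assume that everyone in $X$ tests positive.

Running times count arithmetic operations. We treat an evaluation of $q_{uv}$, and the solution of the one-variable monotone problem (4) below, as single operations. For independent cascades, (4) is a linear equation.

## IV. Algorithms

### A. Pricing Algorithm

The input is a set $U\subseteq V$ and a polynomial $W$ in the variables $(z_v)_{v\in U}$. We require $W$ to have nonnegative coefficients and to be *multi-affine*, meaning that it has degree at most one in each variable. Let

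$$\widetilde W(z)=W(z)+\frac1n\sum_{v\in U}z_v.$$

To each $A\subseteq U$ we associate *odds* $s_v$ and *prices* $z_v$. Start at $z=\mathbf 1$ and visit $U$ in increasing order. At $v$, compute $s_v$ at the current point and then update $z_v$:

$$
s_v=\frac{\partial\widetilde W}{\partial z_v}(z),\qquad z_v\leftarrow\begin{cases}\lceil1/s_v\rceil,&v\in A,\\0,&v\notin A.\end{cases} \tag{2}
$$

Since $s_v\ge1/n$, all prices are integers between $0$ and $n$. Since $s_v$ depends only on the statuses of earlier individuals,

$$
Q(A)=\prod_{v\in A}\frac{s_v}{1+s_v}\prod_{v\in U\setminus A}\frac1{1+s_v} \tag{3}
$$

is a probability distribution on the subsets of $U$.

> **Pricing Algorithm**
>
> 1. Given the statuses of an initial segment of $U$ (at first empty), compute the conditional law under $Q$ of the next infected individual.
> 2. Find that individual using Lemma 1. If there is none, stop. Otherwise, return to Step 1.

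Step 1 takes $O(n)$ evaluations of $W$: we continue (2) as though everyone remaining were healthy.

### B. Sampled Tracing Algorithm

For a set $U\subseteq V$, a vertex $u\in V_0$ and an integer $j\ge0$, define

$$
m_u(\theta)=\sum_{v\in U}q_{uv}(\theta),\qquad \theta_u(j)=\min\{\theta\in[0,1]:m_u(\theta)\ge j\}, \tag{4}
$$

with $\theta_u(j)=1$ if no such $\theta$ exists. Then $m_u(\theta_u(j))\le j$, with equality unless $m_u(1)<j$. Let $L=\lfloor\log n\rfloor+1$.

> **Sampled Tracing Algorithm**
>
> 1. Form a sample $\mathcal S$ containing each individual independently with probability $1/L$. Find $\mathcal S\cap X$ by binary splitting. Set $U=V$.
> 2. For each $u\in\{0\}\cup(\mathcal S\cap X)$, in increasing order, perform the following *trace*.
>    - Choose $i$ uniformly from $\{0,\dots,L-1\}$, and compute $\theta=\theta_u(2^i)$ for the current $U$.
>    - Form a set $D$ containing each $v\in U$ independently with probability $q_{uv}(\theta)$.
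>    - Test the members of $D$ individually in uniformly random order, removing each tested member from $U$. Stop when $D$ is exhausted or when this trace has had more negative than positive outcomes.
> 3. Return $U$ and the set $K=X\setminus U$ of infections found in Step 2.

### C. Network-Aware Algorithm

We now build a polynomial $W$ from $U$ and $K$. It describes transmission trees in binary form, with a left edge leading from an individual to the first person it infected, and a right edge leading to its next sibling.

A *state* is a triple $(u,j,v)\in V_0\times[n+1]\times U$, and its *label* is $v$. It stands for the hypothesis that $v$ was infected by $u$, whose activity was about $\theta_u(j)$. There are at most $N=n(n+1)^2$ states. Write $g^j_{uv}=q_{uv}(\theta_u(j))$. For $v\in U\cup\{0\}$ and $w\in U$ with $w>v$, put

$$
\pi^j_u(v,w)=g^j_{uw}\Big(1+\sum_{y\in U,\;v<y\le w}g^j_{uy}\Big)^{-2}.
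$$

We assign the following weights, and give weight zero to all other roots and edges.

| Object | Weight |
|---|---|
| Root in state $(u,j,w)$, where $u\in K\cup\{0\}$ | $(1+j)^{-2}\,\pi^j_u(0,w)$ |
| Left edge from $(u,j,v)$ to $(v,i,w)$ | $(1+i)^{-2}\,\pi^i_v(0,w)$ |
| Right edge from $(u,j,v)$ to $(u,j,w)$, where $w>v$ | $\pi^j_u(v,w)$ |

Note that $\sum_w\pi^j_u(v,w)\le\int_0^\infty(1+t)^{-2}dt=1$ and $\sum_{j\ge1}(1+j)^{-2}<1$. Hence the left edges leaving any state have total weight at most $1$, as do the right edges. The root weights sum to at most $|K|+1$.

A *tree* $\tau$ is a finite rooted tree in which each node has a state, at most one left child and at most one right child, and in which all labels are distinct. We write $|\tau|$ for its number of nodes, $\lambda(\tau)$ for its set of labels, $\alpha(\tau)$ for its root weight, and $\omega(\tau)$ for the product of its edge weights. Let $f(\tau)$ be the fraction of $\mathcal H_{|\tau|}$ that is injective on $\lambda(\tau)$. With $\ell=\lceil\log(2nN)\rceil=O(\log n)$, define

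$$
W(z)=\sum_{\tau:\,|\tau|<2\ell}\Big(\alpha(\tau)+\frac1N\Big)\,\omega(\tau)\,8^{-|\tau|}f(\tau)\,z^{\lambda(\tau)}. \tag{5}
$$

> **Network-Aware Algorithm**
>
> 1. Run sampled tracing to obtain $U$ and $K$.
> 2. Run the pricing algorithm on $U$ with the polynomial (5).
> 3. Return $K$ together with the infections found in Step 2.

## V. Bounds for General Epidemics

### A. Algorithm Analysis

For $A\subseteq U$, define the Chernoff-type quantity

$$
C_W(A)=\inf\left\{\frac{e^{W(z)-W(\mathbf 1)}}{z^A}\;:\;z_v\ge1\text{ for }v\in A,\ \ z_v=0\text{ for }v\in U\setminus A\right\}.
$$

Our first lemma says that the pricing algorithm performs almost as if $C_W(A)$ were the probability of $A$. It is proved in Appendix A.

**Lemma 3 (Pricing Bound).** *Let $W$ be any multi-affine polynomial with nonnegative coefficients. If $A$ is the set of infected members of $U$, the pricing algorithm uses at most*

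$$\log\frac1{C_W(A)}+(2+\log e)(|A|+1)$$

*tests.*

A *forest* $\mathcal F$ is a set of trees, of any sizes, with disjoint label sets. We extend $|\cdot|$ and $\lambda$ to forests, and define

$$
\operatorname{wt}(\mathcal F)=\prod_{\tau\in\mathcal F}\alpha(\tau)\omega(\tau),\qquad Z(A)=\sum_{\mathcal F:\,\lambda(\mathcal F)=A}\operatorname{wt}(\mathcal F).
$$

In particular, $Z(\emptyset)=1$. Although (5) involves only small trees, it controls all forests. The next lemma is proved in Appendix B.

**Lemma 4 (Forest Bound).** *The polynomial (5) is multi-affine, has nonnegative coefficients, and can be evaluated in polynomial time. It satisfies $W(\mathbf 1)\le|K|+2$ and, for all $z\ge0$,*

$$\sum_{A\subseteq U}(16\gamma)^{-|A|}Z(A)\,z^A\le e^{W(z)}.$$

It remains to compare $Z$ with the law of the epidemic. For a fixed set $x\subseteq V$, define

$$
b_u(\theta)=\sum_{v\in V\setminus x}q_{uv}(\theta),\qquad \Psi_u(U)=\max_{\theta\in[0,1]}\big[m_u(\theta)-4b_u(\theta)\big],\qquad \Psi(U)=\sum_{u\in x\cup\{0\}}\Psi_u(U).
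$$

Each $\Psi_u(U)$ is nonnegative and nondecreasing in $U$. It is large when $u$ has many likely contacts in $U$ and few of them are healthy. The next two lemmas show that tracing makes $\Psi$ small, and that $Z$ then nearly dominates the true probability. They are proved in Appendices C and D.

**Lemma 5 (Tracing Bound).** *On a fixed infected set $x$ of size $d$, sampled tracing uses at most $5d+2$ tests on average. Its output satisfies $\mathbb E[\Psi(U)]\le2L^2d+d+1$.*

**Lemma 6 (Likelihood Bound).** *Fix an epidemic, a set $x$ of size $d\ge1$ with $\mathbb P(X=x)>0$, and any $U\subseteq V$. Define $Z$ using $U$ and $K=x\setminus U$. Then*

$$
\mathbb P(X=x)\le Z(x\cap U)\cdot\min\Big\{\big(16+\Psi(U)/d\big)^{4d},\ \ 2\big(2+2R(x)\big)^{4d}\Big\}.
$$

We can now prove the main result, which holds outbreak by outbreak.

**Theorem 1 (Network-Aware Bound).** *For every contact network, the network-aware algorithm runs in polynomial time and always identifies the infected set. For every epidemic on the network and every $x$ with $\mathbb P(X=x)>0$,*

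$$
\mathbb E[T\mid X=x]\le\log\frac1{\mathbb P(X=x)}+O\Big(|x|\log\big(2+\min\{R(x),\log n\}\big)+1\Big). \tag{6}
$$

*Consequently, (1) holds.*

*Proof.* Every status is deduced from test outcomes, so the output is correct. The running time follows from Lemma 4.

Conditionally on $X=x$, the algorithm behaves as it does on the fixed input $x$. Let $d=|x|$, let $U$ and $K$ be the output of tracing, and let $A=x\cap U$. Lemma 4 gives

$$C_W(A)\ge(16\gamma)^{-|A|}\,e^{-|K|-2}\,Z(A).$$

Since $|A|+|K|=d$, Lemma 3 shows that pricing uses at most $\log(1/Z(A))+O(d+1)$ tests. By Lemma 5, tracing adds $O(d+1)$ tests on average. This proves (6) for $d=0$.

For $d\ge1$, Lemma 6 applies to each possible value of $U$. By Jensen's inequality and Lemma 5, we have $\mathbb E\log(16+\Psi(U)/d)\le\log(18+2L^2)$. Therefore

$$
\mathbb E\log\frac1{Z(A)}\le\log\frac1{\mathbb P(X=x)}+1+4d\log\min\{18+2L^2,\ 2+2R(x)\},
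$$

which proves (6).

Finally, the function $r\mapsto\log(2+\min\{r,\log n\})$ is concave and nondecreasing, and $\mathbb E[|X|R(X)]\le\mu R$. Averaging (6) and applying Jensen's inequality to the distribution $|x|\,\mathbb P(X=x)/\mu$ gives (1). ∎

### B. Discussion

Let $T^*$ be the least expected number of tests of any zero-error algorithm that knows the law of $X$ and has unlimited computation. Since $T^*\ge H(X)$, we obtain the following.

**Corollary 1.** *For every epidemic on every network, the network-aware algorithm satisfies $\mathbb E[T]\le T^*+O(\mu\log\log n+1)$. Moreover, $\mathbb E[T]$ and $T^*$ both equal $(1+o(1))H(X)$ whenever*

$$\frac{H(X)}{\mu\log(2+\min\{R,\log n\})+1}\to\infty.$$

In the usual sparse regime $1\le\mu\le n^{1-\Omega(1)}$, the additive term is a vanishing fraction of the baseline $\mu\log(n/\mu)$. Thus the entropy determines, up to $o(1)$, the fraction of these tests that knowledge of the network can save. On this scale, nothing further is gained from knowing the disease dynamics or from unlimited computation.

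**Remark 1.** It would not be enough to assume that outbreaks are easy to simulate, by a standard argument from data compression [23]. Split $n=m^2$ individuals into $m$ equal blocks. Infect one member of each block, at positions given by a pseudorandom generator with an $m$-bit seed. Then $H(X)\le m=\mu$. An efficient algorithm using $o(\mu\log n)$ tests would distinguish these positions from uniform ones, and so would break the generator.

## VI. Bounds for the One-Step Model

For one step of spread, neither tracing nor color coding is needed. We prove a more general statement, which also covers overlapping communities that independently infect random subsets of their members.

**Theorem 2 (Independent Unions).** *Let $X=\bigcup_cB_c$, where the $B_c$ are finitely many independent random subsets of $V$. With $U=V$ and $W(z)=\sum_c\mathbb E[z^{B_c}]$, the pricing algorithm uses at most*

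$$\log\frac1{\mathbb P(X=x)}+(2+\log e)(|x|+1)$$

*tests on each input $x$. In particular, $\mathbb E[T]\le H(X)+3.45(\mu+1)$.*

*Proof.* Let $z$ be at least $1$ on $x$ and zero elsewhere. On the event $X=x$, we have $\prod_cz^{B_c}\ge z^x$. By independence and the inequality $a\le e^{a-1}$,

$$\mathbb P(X=x)\,z^x\le\prod_c\mathbb E[z^{B_c}]\le e^{W(z)-W(\mathbf 1)}.$$

Hence $C_W(x)\ge\mathbb P(X=x)$, and Lemma 3 applies. ∎

In the one-step model, let $B_u$ be empty if $u$ is not a seed. Otherwise, let it consist of $u$ and everyone $u$ exposes. Up to an additive constant,

$$W(z)=\sum_{u\in V}p_uz_u\prod_{v\ne u}(1-p_{uv}+p_{uv}z_v),$$

which can be evaluated in time linear in the size of the graph. The resulting algorithm is deterministic. It also gives an explicit answer to the question of [6] about general graphs.

**Corollary 2.** *In the one-step model on any graph, let $S$ be the set of seeds, and put*

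$$
H^*=\sum_v\mathsf h_{\mathsf b}(p_v)+\sum_v(1-p_v)\,\mathbb E\Big[\mathsf h_{\mathsf b}\Big(\prod_{u\in S\setminus\{v\}}(1-p_{uv})\Big)\Big].
$$

*Then $H^*-\mu\le T^*\le H^*+3.45(\mu+1)$.*

*Proof.* The statuses are independent given $S$, so $H^*=H(S)+H(X\mid S)=H(X)+H(S\mid X)$. Since $S\subseteq X$, we have $0\le H(S\mid X)\le\mu$. Now use Theorem 2 and the entropy lower bound. ∎

## VII. Undetectable Infections and Few Rounds

Individuals who have recovered, or who are still incubating the disease, may test negative. To model this, let $Y\subseteq X$ be an arbitrary random subset whose law is unknown to the tester. A test is now positive exactly when it meets $Y$, and the goal is to find $Y$. We also group the tests into *rounds*, where the tests in a round may depend only on the outcomes of earlier rounds.

**Theorem 3.** *For every contact network, there is a randomized polynomial-time algorithm that always identifies $Y$ within $O(\log^4n)$ rounds. For every epidemic on the network and every $Y\subseteq X$, it satisfies*

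$$\mathbb E[T]\le H(Y)+O\big(\mu\log(2+R)+\log^2n\big),$$

*where $\mu=\mathbb E|X|$ as before.*

The proof is in Appendix E. The algorithm omits tracing and updates the prices of a whole random batch of individuals at once. Taking $Y=X$ shows that, when $R$ is at most polylogarithmic in $n$, polylogarithmically many rounds suffice for $H(X)+O(\mu\log\log n+\log^2n)$ tests.

## VIII. Conclusion

We have shown that the entropy bound can be approached in polynomial time on every contact network, without knowledge of the epidemic's dynamics. The excess is at most $O(\log\log n)$ tests per infection. It is constant per infection for one-step spread, and for epidemics with a bounded average number of exposures.

We do not know whether the factor $\log\log n$ can be removed in general. The polynomial running time in Theorems 1 and 3 has a large degree because of color coding, and a version as fast as the one-step algorithm would be valuable. Other natural questions concern noisy tests, a constant number of rounds, and long-running epidemics in which the detectable set $Y$ is much smaller than $X$.

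## Appendix

### A. Proof of Lemma 3

The algorithm makes at most $|A|+1$ searches, and the conditional probabilities of their results multiply to $Q(A)$. By Lemma 1, it uses at most $\log(1/Q(A))+2(|A|+1)$ tests. It therefore suffices to show that $C_W(A)\le e^{|A|+1}Q(A)$.

Let $z$ be the final price vector for $A$. It is feasible in the definition of $C_W(A)$. Since $\widetilde W$ is affine in each variable, the updates (2) give

$$
\widetilde W(z)-\widetilde W(\mathbf 1)=\sum_{v\in U}(z_v-1)s_v. \tag{7}
$$

Also, $W(z)-W(\mathbf 1)\le\widetilde W(z)-\widetilde W(\mathbf 1)+1$, because $z\ge0$. Hence

$$
C_W(A)\le e\prod_{v\in U\setminus A}e^{-s_v}\prod_{v\in A}\frac{e^{(z_v-1)s_v}}{z_v}.
$$

For $v\notin A$, we use $e^{-s_v}\le1/(1+s_v)$. For $v\in A$, the number $y=z_vs_v$ lies in $[1,1+s_v]$. Since $e^y/y$ is increasing for $y\ge1$,

$$
\frac{e^{(z_v-1)s_v}}{z_v}=s_ve^{-s_v}\,\frac{e^y}{y}\le\frac{e\,s_v}{1+s_v}.
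$$

Comparing with (3) completes the proof. ∎

### B. Proof of Lemma 4

We prove a slightly more general statement, which is also needed for Theorem 3. Fix a map $\phi:U\to[n]$, and call its nonempty fibers *batches*. Define $W_\phi$ by (5), with $f(\tau)$ replaced by the fraction of $h\in\mathcal H_{|\tau|}$ for which $h\circ\phi$ is injective on $\lambda(\tau)$. Then $W_\phi$ has nonnegative coefficients, and each monomial has total degree at most one in the variables of each batch. The lemma concerns the case $\phi(v)=v$.

*Total weight.* There are at most $4^k$ shapes of binary trees with $k$ nodes. Fix a shape, drop the requirement of distinct labels, and sum over the states from the leaves upward. The sum of $(\alpha(\tau)+1/N)\omega(\tau)$ is at most $|K|+2$. Hence

$$W_\phi(\mathbf 1)\le(|K|+2)\sum_{k\ge1}4^k8^{-k}=|K|+2.$$

*Evaluation.* Fix $k\le\min\{n,2\ell-1\}$ and $h\in\mathcal H_k$, and give $v$ the color $h(\phi(v))$. For a state $\sigma$ and a nonempty set $C\subseteq[k]$, let $\Phi(\sigma,C)$ be the sum of $\omega(\tau)z^{\lambda(\tau)}$ over trees with root state $\sigma$ whose labels use each color of $C$ once and no other color.

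Let $\Phi_{\rm left}(\sigma,C)$ be the sum over $\sigma'$ of $\Phi(\sigma',C)$ times the weight of the left edge from $\sigma$ to $\sigma'$, and set $\Phi_{\rm left}(\sigma,\emptyset)=1$. Define $\Phi_{\rm right}$ in the same way. Suppose $\sigma$ has label $v$ of color $c$. If $c\notin C$, then $\Phi(\sigma,C)=0$. Otherwise,

$$
\Phi(\sigma,C)=z_v\sum_{C_1\sqcup C_2=C\setminus\{c\}}\Phi_{\rm left}(\sigma,C_1)\,\Phi_{\rm right}(\sigma,C_2),
$$

because distinct colors force distinct labels. To obtain $W_\phi(z)$, we weight $\Phi(\sigma,[k])$ by the root weight of $\sigma$ plus $1/N$, sum over $\sigma$, average over $h$, multiply by $8^{-k}$, and sum over $k$. The total time is $2^{O(\ell)}n^{O(1)}=n^{O(1)}$.

*Cutting forests.* Call a tree a *piece* if it has fewer than $2\ell$ nodes and its labels lie in distinct batches. Let $c(\mathcal F)$ be the least number of edges whose removal splits $\mathcal F$ into pieces. We claim that, for all $z\ge0$,

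$$
\sum_{\mathcal F}\operatorname{wt}(\mathcal F)\,(8\gamma)^{-|\mathcal F|}\,2^{-\ell c(\mathcal F)}\,z^{\lambda(\mathcal F)}\le e^{W_\phi(z)}. \tag{8}
$$

For each forest, fix an optimal set of edges to remove, and write $\mathcal F\mapsto\Pi$ for the resulting set of pieces. Given $\Pi$, we recover $\mathcal F$ by specifying for each piece either that its root is a root of $\mathcal F$, or the node and side to which it is attached. There are at most $2n$ places of attachment, and each restored edge has weight at most $1$. Thus

$$
\sum_{\mathcal F\mapsto\Pi}\operatorname{wt}(\mathcal F)\,2^{-\ell c(\mathcal F)}\le\prod_{\tau\in\Pi}\big(\alpha(\tau)+2n2^{-\ell}\big)\omega(\tau)\le\prod_{\tau\in\Pi}\Big(\alpha(\tau)+\frac1N\Big)\omega(\tau).
$$

Let $w_\tau(z)$ be the term of $\tau$ in $W_\phi(z)$. By Lemma 2, the fraction of injective maps for any piece is at least $\gamma^{-|\tau|}$. The left side of (8) is therefore at most

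$$\sum_\Pi\prod_{\tau\in\Pi}w_\tau(z)\le\prod_\tau\big(1+w_\tau(z)\big)\le e^{W_\phi(z)},$$

as claimed.

*Counting cuts.* Suppose a tree has at least $2\ell$ nodes. Choose a deepest node whose subtree has at least $\ell$ nodes. That subtree has at most $2(\ell-1)+1<2\ell$ nodes, so it is a proper subtree. Cut it off and repeat. This splits $\mathcal F$ into trees with fewer than $2\ell$ nodes, using at most $|\mathcal F|/\ell$ cuts.

When $\phi(v)=v$, these trees are pieces. Hence $2^{-\ell c(\mathcal F)}\ge2^{-|\mathcal F|}$, and (8) gives the lemma. ∎

### C. Proof of Lemma 5

Step 1 uses at most $(L+1)d/L+1\le2d+1$ tests on average. Step 2 has at most $d$ positive outcomes and at most $d+1$ traces. In each trace, the negative outcomes exceed the positive ones by at most one. Step 2 therefore uses at most $3d+1$ tests.

For the second claim, consider a trace whose set $D$ has $a$ infected and $b$ healthy members. If $a\ge b$, the ballot theorem [24] states that, in a uniformly random order, the healthy members never outnumber the infected ones with probability $(a+1-b)/(a+1)$. In that event the trace finds all $a$ infections. The expected number found is thus at least

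$$\frac{a(a+1-b)}{a+1}\ge a-b.$$

The lower bound $a-b$ holds trivially when $a<b$.

For $u\in x\cup\{0\}$, let $U_u$ be the value of $U$ after all traces from vertices smaller than $u$. Let $n_u$ be the number of infections found in the trace from $u$, with $n_u=0$ if there is no such trace. Since $x$ is fixed and Step 1 removes nobody from $U$, the event $u\in\mathcal S$ is independent of $U_u$.

Condition on $U_u$, and suppose $\Psi_u(U_u)\ge1$. Let $\theta^*$ attain the maximum defining $\Psi_u(U_u)$. Then $1\le m_u(\theta^*)\le n$. With probability at least $1/L^2$, the vertex $u$ is traced with $i=\lfloor\log m_u(\theta^*)\rfloor$. In that case $\theta_u(2^i)\le\theta^*$, and so

$$\mathbb E[a+b]=2^i\ge\tfrac12m_u(\theta^*),\qquad \mathbb E[b]\le b_u(\theta^*).$$

It follows that $\mathbb E[a-b]\ge\frac12m_u(\theta^*)-2b_u(\theta^*)=\frac12\Psi_u(U_u)$. Whether or not $\Psi_u(U_u)\ge1$, we conclude that

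$$\mathbb E[n_u\mid U_u]\ge\frac{\Psi_u(U_u)-1}{2L^2}.$$

No individual is found twice, so $\sum_un_u\le d$. The final set $U$ is contained in each $U_u$, so $\Psi_u(U)\le\Psi_u(U_u)$. Summing over the $d+1$ values of $u$ gives $\mathbb E[\Psi(U)]\le2L^2d+d+1$. ∎

### D. Proof of Lemma 6

Let $A=x\cap U$ and $\Psi=\Psi(U)$. The claim is trivial if $A$ is empty, so assume otherwise. An *explanation* $\mathcal E$ consists of:

- a map $\operatorname{par}:A\to x\cup\{0\}$ whose iterates, from any starting point, eventually leave $A$;
- for each $u\in\operatorname{par}(A)$, a level $j_u\in[n+1]$ satisfying

$$m_u(\theta_u(j_u-1))=j_u-1. \tag{9}$$

We put

$$
\Sigma(\mathcal E)=\sum_{u\in\operatorname{par}(A)}j_u,\qquad \Lambda(\mathcal E)=\prod_{u\in\operatorname{par}(A)}\ \prod_{v:\,\operatorname{par}(v)=u}g^{j_u}_{uv}.
$$

*Explanations give forests.* Give $v\in A$ the state $(u,j_u,v)$, where $u=\operatorname{par}(v)$. Make its smallest child under $\operatorname{par}$ its left child, and make its next larger sibling its right child. This yields a forest with label set $A$, whose roots are the smallest children of members of $K\cup\{0\}$. The states determine $\mathcal E$, so different explanations give different forests. The weight of the forest is

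$$
\Lambda(\mathcal E)\prod_{u\in\operatorname{par}(A)}(1+j_u)^{-2}\prod_{v\in A}(1+G_v)^{-2}.
$$

Here $G_v$ is the sum of $g^{j_u}_{uy}$ over $y\in U$ with $v^-<y\le v$, where $u=\operatorname{par}(v)$ and $v^-$ is the preceding sibling of $v$, or $0$ if there is none.

These intervals are disjoint for the children of a given $u$, and $m_u(\theta_u(j_u))\le j_u$. Hence $\sum_vG_v\le\Sigma(\mathcal E)$. Each of the products $\prod_u(1+j_u)$ and $\prod_v(1+G_v)$ has at most $d$ factors. After padding with ones, the arithmetic–geometric mean inequality bounds each by $(1+\Sigma(\mathcal E)/d)^d$. Therefore

$$
\sum_{\mathcal E}\Lambda(\mathcal E)\big(1+\Sigma(\mathcal E)/d\big)^{-4d}\le Z(A). \tag{10}
$$

*Outbreaks have explanations.* Suppose $X=x$. Choose a tree of live edges rooted at $0$ and spanning $x$, and let $\operatorname{par}$ be its parent map restricted to $A$. For $u\in\operatorname{par}(A)$, let $j_u$ be the least $j\ge1$ with $\Theta_u\le\theta_u(j)$. This exists because $\theta_u(n+1)=1$, and

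$$\theta_u(j_u-1)\le\Theta_u\le\theta_u(j_u).$$

If $j_u\ge2$, then $\theta_u(j_u-1)<\Theta_u\le1$, so (9) holds. If $j_u=1$, then (9) is trivial. We have thus obtained an explanation, and it satisfies

- **(a)** $\xi_{uv}\le g^{j_u}_{uv}$ whenever $v\in A$ and $u=\operatorname{par}(v)$;
- **(b)** $\xi_{uw}>q_{uw}(\theta_u(j_u-1))$ whenever $u\in\operatorname{par}(A)$ and $w\in V\setminus x$.

Condition (b) holds because no live edge leaves $x\cup\{0\}$. Moreover, (9) gives $j_u\le1+m_u(\Theta_u)$, so this explanation has

$$\Sigma(\mathcal E)\le d+\Gamma. \tag{11}$$

For a fixed explanation, (a) and (b) compare distinct variables $\xi_{uv}$ with deterministic thresholds. They do not involve $\Theta$, so its dependence on $\xi$ plays no role in what follows. Event (a) has probability $\Lambda(\mathcal E)$ and is independent of event (b).

*The first bound.* By (9) and the definition of $\Psi_u$, we have $4b_u(\theta_u(j_u-1))\ge j_u-1-\Psi_u(U)$. Hence (b) has probability at most

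$$
\exp\Big(-\sum_{u\in\operatorname{par}(A)}b_u(\theta_u(j_u-1))\Big)\le e^{-(\Sigma(\mathcal E)-d-\Psi)_+/4}.
$$

A union bound over explanations, together with (10), gives

$$
\mathbb P(X=x)\le Z(A)\,\sup_{s\ge0}\ (1+s/d)^{4d}\,e^{-(s-d-\Psi)_+/4}.
$$

The function of $s$ is nonincreasing for $s\ge\max\{d+\Psi,15d\}$, since its logarithmic derivative there is $4/(1+s/d)-1/4\le0$. The supremum is thus at most $(16+\Psi/d)^{4d}$.

*The second bound.* By Markov's inequality conditioned on $X=x$,

$$\mathbb P(X=x)\le2\,\mathbb P\big(X=x,\ \Gamma\le2R(x)d\big).$$

By (11), the latter event implies (a) for some explanation with $\Sigma(\mathcal E)\le(1+2R(x))d$. By (10), the sum of $\Lambda(\mathcal E)$ over these explanations is at most $(2+2R(x))^{4d}Z(A)$. ∎

### E. Proof of Theorem 3

Take $U=V$ and $K=\emptyset$. Assign the individuals independently and uniformly to $\ell^2$ batches. Number the nonempty batches consecutively, and let $\phi(v)$ be the number of the batch containing $v$.

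For a fixed forest, first make the cuts described at the end of Appendix B. A node then shares its batch with another node of its tree with probability at most $2\ell/\ell^2$. Isolating each such node takes at most three further cuts and leaves only pieces. Hence

$$
\mathbb E_\phi[\ell\,c(\mathcal F)]\le7|\mathcal F|. \tag{12}
$$

*Prices.* Define

$$\widetilde W(z)=W_\phi\Big(\frac{\mathbf 1+z}2\Big)+\frac1n\sum_vz_v.$$

This polynomial has nonnegative coefficients, is jointly affine in the variables of each batch, and satisfies $\widetilde W(\mathbf 1)\le3$.

Fix the detectable set $Y=y$. Starting from $z=\mathbf 1$, process the batches in turn. For each batch, compute all its odds $s_v$ at the current point, find its members in $y$ as described below, and update their prices by (2) with $A=y$. Joint affinity ensures that (7) still holds. Since $(z_v-1)s_v\le1$ for $v\in y$, the final prices satisfy

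$$
\widetilde W(z)+\sum_{v\notin y}s_v\le|y|+3. \tag{13}
$$

*Searching a batch.* Put $t_v=1/\lceil1/s_v\rceil$, so that $1/n\le t_v\le\min\{1,s_v\}$. Divide the batch greedily into blocks of total $t$-weight at most $2$, all but the last having weight at least $1$. By (13), the number of these blocks over all batches is at most $\ell^2+2|y|+3$.

Search all blocks of the batch in parallel using Lemma 1, with weight $t_v/4$ for individual $v$ and weight $1/2$ for the absence of a positive member. A search takes at most $\log(1/t_v)+4$ tests if it finds $v$, and at most $3$ tests otherwise. After finding $v$, split the part of the block following $v$ into two halves by cardinality, and search both in parallel in the same way.

The recursion has depth at most $L$, and each search takes $O(\log n)$ rounds. The $\ell^2$ batches therefore take $O(\log^4n)$ rounds in all. Each member of $y$ creates at most two further searches, and $1/t_v=z_v$ for $v\in y$. Consequently,

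$$
T\le\log z^y+O(|y|+\ell^2). \tag{14}
$$

*Bounding the prices.* For every $x\supseteq y$, we have $\prod_{v\in x}\frac{1+z_v}2\ge2^{-|x|}z^y$. Applying (8) at the point $(\mathbf 1+z)/2$ and using (13) gives

$$
z^y\sum_{\mathcal F:\,\lambda(\mathcal F)\supseteq y}\operatorname{wt}(\mathcal F)\,(16\gamma)^{-|\mathcal F|}\,2^{-\ell c(\mathcal F)}\le e^{|y|+3}. \tag{15}
$$

Let $\Delta(x)=1+4|x|\log(2+2R(x))$. By Lemma 6, $Z(x)\ge2^{-\Delta(x)}\,\mathbb P(X=x)$ for every $x$ of positive probability, the empty set being trivial. Define a probability distribution on forests by

$$
\nu(\mathcal F)=\mathbb P(X=x\mid Y=y)\,\frac{\operatorname{wt}(\mathcal F)}{Z(x)},\qquad x=\lambda(\mathcal F),
$$

with $\nu(\mathcal F)=0$ when the conditional probability vanishes. It does not depend on $\phi$. On its support, $x\supseteq y$ and $\operatorname{wt}(\mathcal F)\ge\nu(\mathcal F)\,\mathbb P(Y=y)\,2^{-\Delta(x)}$.

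Substituting this into (15) and applying Jensen's inequality yields

$$
\log z^y\le\log\frac1{\mathbb P(Y=y)}+(|y|+3)\log e+\mathbb E_\nu\big[\Delta(\lambda(\mathcal F))+|\mathcal F|\log(16\gamma)+\ell\,c(\mathcal F)\big].
$$

Under $\nu$, the set $\lambda(\mathcal F)$ has the law of $X$ given $Y=y$. We average over $\phi$ using (12), and then over $y$. With (14), this gives

$$\mathbb E[T]\le H(Y)+\mathbb E[\Delta(X)]+O(\mu+\log^2n).$$

As in the proof of Theorem 1, Jensen's inequality gives $\mathbb E[\Delta(X)]\le1+4\mu\log(2+2R)$, which completes the proof. ∎
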